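# Precomputation for the Cayley encoding: the tradeoff between memory and queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much of the cost of the Cayley transform of a block-encoded $N\times N$ Hermitian matrix can be paid in advance. At width $\gamma$, the generic circuit makes about $1/\gamma$ queries each time it is used. We allow a classical string, computed once from the matrix at no charge, and ask how long it must be if each use makes only $T$ queries.

Suppose that at most $\nu(s)$ eigenvalues lie within distance $s$ of the centre of the transform, with $\nu(\gamma)\ge4$ and $\nu(40\gamma)=O(\nu(\gamma))$. At accuracy $1/10$ and for $T\le1/(20\gamma)$, we prove that the worst-case length is
$$\nu(\gamma)\,\sup_s\frac{\nu(s)}{(1+sT)^2}$$
up to logarithmic factors. Storing the relevant eigenvectors takes $\nu(\gamma)N$ numbers. The construction stores short sketches instead, and expands them with a wider Cayley transform of a bordered matrix. The lower bound holds for arbitrary circuits.

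The saving persists when gates are counted. If $\nu(s)=O(1+Ns)$, then whatever the eigenvectors are, every width is realized with $\widetilde O(N^{2/3})$ queries and gates. At fixed accuracy, the width $1/N$ takes $\widetilde\Theta(\sqrt N)$ in the worst case.

## 1 Introduction

Shifted linear systems with the same matrix are often solved many times. For a Hermitian $A\in\mathbb C^{N\times N}$, Del Corso [1] proposed to organize these solves on a quantum computer around the Cayley encoding
$$\mathcal C_{\sigma,\gamma}(A)=(A-\sigma I-i\gamma I)(A-\sigma I+i\gamma I)^{-1},$$
a unitary from which signal processing produces rational functions of $A$. A small width $\gamma$ lowers the degree needed near the centre $\sigma$. However, each application costs about $1/\gamma$ queries to a block encoding of $A$, and the two effects cancel [1, Corollary 6.4].

The explanation given in [1] is that a classical algorithm factorizes the shifted matrix once, whereas a quantum algorithm starts every solve afresh. We ask whether the quantum algorithm has an analogue of the factorization, and how large it must be. The question has two parts.

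- *What to store.* A triangular factor has order $N^2$ entries, and even one eigenvector has $N$. A circuit that reads them is often no smaller than the one it replaces.
- *What cannot be avoided.* The circuit sees both the stored data and the oracle for $A$. A lower bound has to exclude every way of combining the two.

### 1.1 Contributions

We normalize so that $\sigma=0$ and $\|A\|\le1/2$. The central quantity is the effective dimension at width $\delta$,
$$d_A(\delta)=\sum_j\frac{\delta^2}{\lambda_j^2+\delta^2}.\tag{1}$$
It equals $\delta/2$ times the accuracy density of [1], summed over the eigenvalues.

On the side of constructions, we show that any $r$ orthonormal eigenvectors with eigenvalues in $[-\delta,\delta]$ can be stored in $\widetilde O(r\,d_A(\delta))$ bits and loaded coherently with $\widetilde O(1/\delta)$ queries (Theorem 3.3). No spectral gap is assumed, and the dependence on the accuracy is polylogarithmic. Every narrower Cayley encoding is then available at the query cost of width $\delta$ (Theorem 3.4).

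On the side of lower bounds, we consider all matrices whose eigenvalue counting function is at most a given $\nu$. Theorem 4.2 bounds the memory from below for any circuits with $T\le1/(20\gamma)$ queries, when $\nu(\gamma)\ge4$. If also $\nu(40\gamma)=O(\nu(\gamma))$, the two bounds agree up to logarithmic factors at accuracy $1/10$ (Theorem 5.1).

For power laws $\nu$ we deduce the optimal worst-case circuit size at fixed accuracy, with the stored data charged as ordinary gates (Corollary 5.2). A bound on the eigenvalue count alone can thus give a polynomial saving over the generic circuit.

Throughout, the memory is classical and the time needed to compute it is not counted. Our construction obtains it from an eigendecomposition of $A$, so it is meant for a matrix that is applied to many quantum inputs.

### 1.2 Relation to prior work

Classically, deflation [2] removes troublesome eigenvalues by storing a basis of a suitable subspace. Nyström preconditioning [3] stores a number of vectors proportional to an effective dimension, each of length $N$. In our construction the effective dimension is instead the *length* of a stored vector. That a random sketch of this length suffices is familiar from approximate matrix multiplication [4], and Lemma 3.1 is a standard estimate of that kind. Random bordering has been used to improve conditioning [5].

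In the quantum setting, the lower bound for matrix inversion in terms of the condition number [6] concerns circuits that do not depend on the matrix. Fast inversion [7] and the structured realizations of [1] avoid it by assuming a special form of $A$. The time–space tradeoffs of [8] restrict the workspace and allow no precomputation. Our bordered matrix contains a scalar tuned to produce a resonance. This idea comes from the phase-matching condition of generalized quantum search, analysed by Tulsi [9] for one target vector and an isolated eigenvalue.

The closest lower bound is that of Aaronson and Kuperberg [10]. They show that finding one hidden state with $S$ bits of advice and $T$ reflections requires $(S+1)T^2=\Omega(N)$, and that this is tight for $S\ge2\log_2N$. Proposition 4.1 is an analogue for acting on a hidden subspace, and gains a factor of its dimension. Its proof combines the hybrid argument [11] with the conditional invariance used in matrix–vector lower bounds [12]. Handling advice through an exponentially small success probability over many rounds is an idea used in [13].

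## 2 Preliminary results and notation

Let $N=2^q\ge4$. The matrix $A$ is Hermitian with eigenpairs $(\lambda_j,v_j)$, and $U_A$ is a unitary with $a\ge1$ ancillas whose leading block is $A$. After shifting and rescaling $A$, and rescaling $\gamma$ with it, we may assume $\sigma=0$ and $\|A\|\le1/2$. We take $0<\gamma\le1/2$ and write
$$\mathcal C_\gamma(A)=z_\gamma(A),\qquad z_\gamma(\lambda)=1-\frac{2i\gamma}{\lambda+i\gamma},\qquad n_A(s)=\#\{j:|\lambda_j|\le s\}.$$

A *query* is a use of $U_A$ or $U_A^*$, possibly controlled. The *size* of a circuit is its number of queries plus its number of two-qubit gates. A circuit with leading block $X'$ is an $(\eta,\varepsilon)$-block-encoding of $X$ if $\|\eta X'-X\|\le\varepsilon$. Rectangular matrices are padded with zeros. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide polynomials in $a$ and in the logarithms of $N$, the inverse widths and the inverse accuracy.

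**Definition 2.1.** A *scheme* for a class $\mathcal A$ of matrices, with $S$ bits, $T$ queries and accuracy $\varepsilon$, is a list of at most $2^S$ circuits, each making at most $T$ queries. For every $A\in\mathcal A$, one of them must be a $(1,\varepsilon)$-block-encoding of $\mathcal C_\gamma(A)$, whichever $U_A$ is supplied.

**Definition 2.2.** Let $\nu:(0,\infty)\to\{0,\dots,N\}$ be nondecreasing, with $\nu(1/2)=N$. The class $\mathcal A(\nu)$ consists of the $A$ with $\|A\|\le1/2$ and $n_A\le\nu$. We put
$$D_\nu(T)=\sup_{0<s\le1/2}\frac{\nu(s)}{(1+sT)^2}.$$

**Circuits.** We use the following known facts.

- **(F1)** Under products of block encodings the subnormalizations multiply, and under sums they add [14].
- **(F2)** For $0<s<s'\le1$ there is an even real polynomial of degree $O(\log(1/\varepsilon)/(s'-s))$, bounded by one on $[-1,1]$, within $\varepsilon$ of $1$ for $|x|\le s$ and of $0$ for $s'\le|x|\le1$. It is applied to $A$ with subnormalization one and size $\widetilde O(1/(s'-s))$ [14].
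- **(F3)** From an exact block encoding of a Hermitian $H$ with constant subnormalization, one obtains a $(1,\varepsilon)$-block-encoding of $\mathcal C_\delta(H)$, $\delta\le1$, with $\widetilde O(1/\delta)$ uses and gates. This is the construction of [1, Lemma 6.1].
- **(F4)** An $(O(1),\varepsilon)$-block-encoding of an isometry becomes a $(1,O(\varepsilon))$-block-encoding after $O(1)$ uses, by oblivious amplitude amplification [14].
- **(F5)** A known $k\times r$ contraction, $r\le k$, has an exact block encoding with $\widetilde O(kr)$ gates. It is a block of a $2k\times r$ isometry, to which [15] applies.

**Random unitaries.** We also need two facts about the Haar measure.

- **(F6)** Random circuits with $\mathrm{poly}(q,p)\log(1/\zeta)$ gates reproduce, within $\zeta$, the Haar expectation of every monomial of degree $p$ in the matrix entries and degree $p$ in their conjugates [16, Theorem 5].
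- **(F7)** If $f:U(n)\to\mathbb R$ has Haar mean zero and is $L$-Lipschitz in the Frobenius norm, then $\mathbb E e^{\theta f}\le e^{C\theta^2L^2/n}$ for an absolute constant $C$ [17, Section 5.3].

Finally, let $u$ be uniform on the unit sphere of $\mathbb C^n$, and let $B\prec I$ be Hermitian. A standard complex Gaussian vector can be written as $g=\|g\|u$, with $\|g\|$ independent of $u$ and $\mathbb E\|g\|^2=n$. Jensen's inequality therefore gives
$$\mathbb E\,e^{n\,u^*Bu}\le\mathbb E\,e^{g^*Bg}=\det(I-B)^{-1}.\tag{2}$$

## 3 Realizing the encoding from a table

Fix $0<\delta\le1/2$, and put
$$G=\delta(A+i\delta I)^{-1},\qquad d=d_A(\delta).$$
Let $\Pi$ be the spectral projector of $A$ for $[-2\delta,2\delta]$. From (1),
$$\|G\|\le1,\quad \|G\|_F^2=-\operatorname{Im}\operatorname{tr}G=d,\quad n_A(\delta)\le2d,\quad\operatorname{rank}\Pi\le5d,\quad d\ge2N\delta^2.\tag{3}$$

The construction has three steps. We compress vectors to length about $d$, expand them again with a constant relative error, and remove that error by iterative refinement.

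**Example.** Let the eigenvalues be equally spaced in $[-1/2,1/2]$, and let $\gamma=1/N$. At fixed accuracy, $\mathcal C_\gamma(A)$ differs from $I$ on $O(1)$ eigenvectors. Both (F3) and loading these vectors by (F5) give circuits of size about $N$. With $\delta=N^{-1/2}$ we have $d=\Theta(\sqrt N)$, and the construction below has size $\widetilde O(\sqrt N)$.

### 3.1 The sketch

**Lemma 3.1.** There is an absolute constant $C_1\ge2$ with the following property. If $C_1(d+q)\le k\le N$, there is a circuit $W$ with $\mathrm{poly}(q)$ gates such that the matrix $E$ formed by the first $k$ columns of $\sqrt{N/k}\,W$ satisfies
$$\Bigl\|E^*GE-\frac{\operatorname{tr}G}{k}I\Bigr\|\le400,\qquad\|\Pi(EE^*-I)\Pi\|\le\frac15.\tag{4}$$

*Proof.* Let $B$ be Hermitian with $\|B\|\le1$, let $B^\circ=B-(\operatorname{tr}B/N)I$, and let $F$ be a fixed $N\times m$ isometry, $m\ge1$. For Haar-distributed $W$ put $X=NF^*W^*B^\circ WF$.

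We have $\operatorname{tr}B^\circ=0$, $\|B^\circ\|\le2$, and $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$. Hence (2) gives, for each unit $y\in\mathbb C^m$ and $0<\theta\le1/4$,
$$\mathbb E e^{\pm\theta y^*Xy}\le e^{\theta^2\|B\|_F^2}.$$
The unit sphere of $\mathbb C^m$ has a $1/4$-net with at most $81^m$ points, and $\|X\|$ is at most twice the maximum of $|y^*Xy|$ on it. Consequently
$$\Pr\bigl[\theta\|X\|/2>6m+\theta^2\|B\|_F^2+t\bigr]\le e^{-t},$$
and so
$$(\mathbb E\|X\|^p)^{1/p}\le\frac2\theta\bigl(6m+p+\theta^2\|B\|_F^2\bigr).$$

Take $p=2q$. Then $\|X\|^p\le\operatorname{tr}X^p\le N\|X\|^p$ and $N^{1/p}=\sqrt2$. The trace is a combination of the monomials in (F6), with coefficients of total modulus at most $(2N^5)^p$. Replacing the Haar measure by a random circuit with $\mathrm{poly}(q)$ gates therefore changes its expectation by at most one. By Markov's inequality, such a circuit satisfies
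$$\|X\|\le\frac6\theta\bigl(6m+2q+\theta^2\|B\|_F^2\bigr)\tag{5}$$
with probability at least $1-2^{-p}\ge15/16$. The same holds with $W$ and $W^*$ exchanged.

Apply (5) to the Hermitian real and imaginary parts of $G$, with $F$ the first $k$ columns of $I$ and $\theta=1/4$. Each gives $\|X\|\le200k$, which proves the first inequality in (4).

For the second, which is trivial if $\Pi=0$, exchange $W$ and $W^*$. Let $B$ project onto the first $k$ coordinates, let $FF^*=\Pi$, and take $\theta=1/60$. Then $X=kF^*(EE^*-I)F$, and
$$\|X\|\le360(30d+2q)+k/10\le k/5$$
when $C_1$ is large. All three events hold together with positive probability. ∎

### 3.2 The bordered matrix

We want to apply $GE$. Multiplying block encodings of the two factors would incur the subnormalization $\|E\|=\sqrt{N/k}$. We avoid it by placing $E$ inside the matrix that is inverted. Define
$$H=\begin{pmatrix}A&\delta E\\ \delta E^*&\mu I\end{pmatrix},\qquad\mu=\frac{\delta}{k}\operatorname{Re}\operatorname{tr}G,$$
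and let $Y$ be the upper right $N\times k$ block of $\mathcal C_\delta(H)$.

**Lemma 3.2.** The matrix $Y$ has a $(1,\varepsilon)$-block-encoding of size $\widetilde O(1/\delta)$. Moreover, $GE=YK$ for a $k\times k$ matrix $K$ with $\|K\|\le201$.

*Proof.* By (3) and $k\ge d$,
$$\|\delta E\|=\delta\sqrt{N/k}\le1,\qquad|\mu|\le\delta\sqrt{Nd}/k\le1.$$
Summing the four blocks gives an exact block encoding of $H$ with subnormalization $4$, one query and $\widetilde O(1)$ gates. The first claim follows from (F3).

For the second, write
$$\frac{H+i\delta I}{\delta}=\begin{pmatrix}G^{-1}&E\\E^*&(i+\mu/\delta)I\end{pmatrix}.$$
This matrix is invertible, and hence so is its Schur complement
$$\Gamma=(i+\mu/\delta)I-E^*GE=i\Bigl(1+\frac dk\Bigr)I-\Bigl(E^*GE-\frac{\operatorname{tr}G}{k}I\Bigr).$$
The second equality uses the choice of $\mu$, which cancels the possibly large real part of $\operatorname{tr}G/k$. By (4), $\|\Gamma\|\le402$.

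The upper right block of $\delta(H+i\delta I)^{-1}$ is $-GE\Gamma^{-1}$. Thus $Y=2iGE\Gamma^{-1}$, and we take $K=\Gamma/(2i)$. ∎

### 3.3 Loading eigenvectors

**Theorem 3.3.** Let $V$ be an $N\times r$ isometry, $r\ge1$, whose range lies in the spectral subspace of $A$ for $[-\delta,\delta]$. For $0<\varepsilon<1/2$, there is a $(1,\varepsilon)$-block-encoding of $V$ with $\widetilde O(1/\delta)$ queries and size $\widetilde O(1/\delta+rd)$. The circuit depends on $A$ and $V$ through $\widetilde O(rd)$ bits.

*Proof.* By (3), $1\le r\le2d$. Put $k=\lceil C_1(d+q)\rceil=\widetilde O(d)$. If $k>N$, load $V$ directly by (F5). Otherwise take $E$, $Y$ and $K$ from the two lemmas.

Let $\varepsilon'$ be a small constant multiple of $\varepsilon$, let $L=\lceil\log_2(1/\varepsilon')\rceil$, and let $s_\ell=\delta(1+\ell/L)$. For $0\le\ell<L$, define $\chi_\ell(x)$ to be $1$ for $|x|\le s_\ell$ and $0$ for $|x|\ge s_{\ell+1}$. In between, let it equal the polynomial that (F2) supplies at accuracy $\varepsilon'$. Then $|\chi_\ell|\le1$, and $\chi_\ell(A)$ has a $(1,\varepsilon')$-block-encoding of size $\widetilde O(1/\delta)$.

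Starting from $V_0=V$, set
$$Z_\ell=KE^*G^{-1}V_\ell\in\mathbb C^{k\times r},\qquad V_{\ell+1}=V_\ell-\chi_\ell(A)YZ_\ell.$$
We claim that $\|V_\ell\|\le2^{-\ell}$ and that the range of $V_\ell$ lies in the spectral subspace for $[-s_\ell,s_\ell]$. Assume this for $\ell$. Then $V_\ell=\chi_\ell(A)V_\ell$, and $YK=GE$ gives
$$V_{\ell+1}=\chi_\ell(A)\,G\,\Pi(I-EE^*)\Pi\,G^{-1}V_\ell.$$
The projectors may be inserted because $s_{\ell+1}\le2\delta$. The leftmost factor gives the required range. Since $\|\Pi G^{-1}\|\le\sqrt5$, inequality (4) gives $\|V_{\ell+1}\|\le\|V_\ell\|/\sqrt5$. This proves the claim.

By (4) we also have $\|E^*\Pi\|\le\sqrt{6/5}$. Therefore
$$\Bigl\|V-\sum_{\ell<L}\chi_\ell(A)YZ_\ell\Bigr\|\le\varepsilon',\qquad\|Z_\ell\|\le201\sqrt6\cdot2^{-\ell}\le500\cdot2^{-\ell}.$$
Load each $Z_\ell$ by (F5), with subnormalization $500\cdot2^{-\ell}$. By (F1) the sum is a block encoding of $V$ with subnormalization at most $1000$ and error $O(\varepsilon')$. Applying (F4) gives the stated circuit.

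Its only data that depend on $A$ and $V$ are $k$, $r$, $\mu$, the gates of $W$ and the gates that load the $Z_\ell$. These are $\widetilde O(rd)$ parameters. The logarithm of the circuit size is $\widetilde O(1)$, so rounding each parameter to $\widetilde O(1)$ bits changes the circuit by at most $\varepsilon'$. ∎

### 3.4 From a wide encoding to a narrow one

**Theorem 3.4.** Let $0<\gamma\le\delta\le1/2$ and $0<\varepsilon<1/2$, and put $r=n_A(\min\{\delta,4\gamma/\varepsilon\})$. There is a $(1,\varepsilon)$-block-encoding of $\mathcal C_\gamma(A)$ with $\widetilde O(1/\delta)$ queries and size $\widetilde O(1/\delta+r\,d_A(\delta))$. It depends on $A$ through $\widetilde O(1+r\,d_A(\delta))$ bits.

*Proof.* Let the columns of $V$ be the $r$ eigenvectors counted in the statement. Terms containing $V$ are omitted if $r=0$.

Suppose first that $4\gamma/\varepsilon\le\delta$. At all other eigenvalues, $|z_\gamma(\lambda)-1|\le\varepsilon/2$. Hence $\mathcal C_\gamma(A)$ is within $\varepsilon/2$ of the unitary
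$$I+V\Delta V^*,\qquad\Delta=\operatorname{diag}(z_\gamma(\lambda_j)-1).$$

Suppose next that $4\gamma/\varepsilon>\delta$. With $\theta=\gamma/\delta$ and $u=(1-z_\delta(\lambda))/2=i\delta/(\lambda+i\delta)$, we have
$$z_\gamma(\lambda)=1-\frac{2\theta u}{1-(1-\theta)u}=1-2\sum_{j\ge1}\theta(1-\theta)^{j-1}u^j.$$
Let $h(\lambda)$ be the truncation at $j=L$. By (F1) and (F3), $h(A)$ is block-encoded with subnormalization at most $3$ and size $\widetilde O(L^2/\delta)$. The truncation error is at most $2|u|^{L}$, and $|u|\le2^{-1/2}$ for $|\lambda|\ge\delta$. Thus, for $L=O(\log(1/\varepsilon))$, the matrix $\mathcal C_\gamma(A)$ is within any prescribed constant multiple of $\varepsilon$ of
$$h(A)+V\Delta V^*,\qquad\Delta=\operatorname{diag}(z_\gamma(\lambda_j)-h(\lambda_j)).$$

In both cases $\|\Delta\|\le2$, and loading $\Delta$ takes $\widetilde O(r^2)=\widetilde O(rd)$ gates and bits. Theorem 3.3, (F1) and (F4) complete the proof. ∎

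## 4 A lower bound on the memory

We construct a distribution of matrices on which any one circuit is correct with exponentially small probability.

Fix $s\in[\gamma,1/2]$ and integers $R\ge1$ and $m$ with $4R\le m\le N$. Let $P_+$ and $P_-$ be mutually orthogonal projectors of rank $2R$ in $\mathbb C^m$, with unitarily invariant joint law. Put $P=P_++P_-$ and
$$A=\bigl(\gamma P_+-\gamma P_-+s(I_m-P)\bigr)\oplus\tfrac12I_{N-m}.\tag{6}$$
We supply the block encoding
$$U_A=\sum_jv_jv_j^*\otimes o(\lambda_j),\qquad o(\lambda)=\begin{pmatrix}\lambda&\sqrt{1-\lambda^2}\\\sqrt{1-\lambda^2}&-\lambda\end{pmatrix},$$
which acts trivially on any further ancillas. The function $o$ is $2$-Lipschitz on $[-1/2,1/2]$.

**Proposition 4.1.** There is an absolute constant $c\in(0,1)$ with the following property. Let $T\le1/(20\gamma)$, $\tau=1+sT$ and $R\le cm/\tau^2$. A fixed circuit with at most $T$ queries is a $(1,1/10)$-block-encoding of $\mathcal C_\gamma(A)$, for the random matrix (6), with probability at most $\exp(-cRm/\tau^2)$.

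The idea is to reveal the hidden subspace a few vectors at a time. To treat two fresh eigenvectors differently, the circuit must either distinguish them using only the revealed part of the oracle, or query the part that is still hidden. Either event has probability exponentially small in $m/\tau^2$, and one of them must occur in each of $R$ rounds.

*Proof.* We proceed in five stages. We may assume that there are exactly $T$ queries and that all act on the same register. The constant $c$ will be at most $1/384$.

*(i) Simplifying the oracle.* For a projector $Q$ in $\mathbb C^m$, let $O_Q$ be the block encoding of $s(I_m-Q)\oplus\frac12I$ defined by $o$. Then $\|U_A-O_P\|\le2\gamma$. Also $O_Q-O_{Q'}=(Q-Q')\otimes(o(0)-o(s))$, so for every state $\psi$ of the circuit
$$\|(O_Q-O_{Q'})\psi\|\le2s\,\|((Q-Q')\otimes I)\psi\|.\tag{7}$$
The same bounds hold for inverse and controlled queries.

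Let $M(Q)$ be the leading block of the circuit run with $O_Q$. Call the pair $(P_+,P_-)$ *good* if the circuit is correct on (6). For a good pair,
$$\|M(P)-\mathcal C_\gamma(A)\|\le1/10+2\gamma T\le1/5.$$
Since $z_\gamma(\pm\gamma)=\mp i$, any unit vectors $v_\pm$ in the ranges of $P_\pm$ then satisfy
$$\operatorname{Im}\bigl(v_-^*M(P)v_--v_+^*M(P)v_+\bigr)\ge8/5.\tag{8}$$

*(ii) Exposing vectors.* We maintain a record and a subspace $\mathcal K$ invariant under $P_\pm$, initially $\mathbb C^m$. To *expose* a unit vector $e\in\mathcal K$ is to record $P_+e$, $P_-e$ and $(I-P)e$, and to replace $\mathcal K$ by the orthogonal complement of these vectors in $\mathcal K$. The vector $e$ may depend on the record and on fresh randomness, which is recorded too.

Conditionally on the record, the restriction of $(P_+,P_-)$ to $\mathcal K$ has a unitarily invariant law. To see this by induction, note that before an exposure the restricted pair has the same law as its conjugate by an independent Haar unitary of $\mathcal K$ fixing $e$. Given the original pair and the images of its three components of $e$, this unitary is uniform among the isometries between the two orthogonal complements.

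Almost surely, each exposure lowers the ranks of $P_+$, $P_-$ and $I-P$ on $\mathcal K$ by one. We make $2R$ exposures, so $\dim\mathcal K\ge m-6R\ge m/2$ throughout.

*(iii) One round.* There are $R$ rounds, each with two exposures.

First expose a uniformly random unit vector $e\in\mathcal K$, and put $v_\pm=P_\pm e/\|P_\pm e\|$. Let $Q_0$ be the part of $P$ exposed in earlier rounds, and set
$$Q=Q_0+v_+v_+^*+v_-v_-^*,\qquad b=\operatorname{Im}\bigl(v_-^*M(Q)v_--v_+^*M(Q)v_+\bigr).$$

Next consider the two runs of the circuit with oracle $O_Q$ and inputs $v_\pm$. Let $\rho$ be the reduced state of the query register $\mathbb C^N$ just before a query, averaged over both runs and all $T$ queries. If $T=0$, take any fixed $\rho$. In either case $\rho$ is determined by the record.

Draw a unit eigenvector $x$ of $\rho$ with probability equal to its eigenvalue. Expose its normalized projection $e'$ onto the current $\mathcal K$, or any unit vector $e'\in\mathcal K$ if that projection vanishes. Put $\xi=\|Pe'\|^2$. Since $P-Q$ is the part of $P$ not yet exposed when $x$ is drawn,
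$$\xi\ge\|(P-Q)x\|^2.$$
The *score* of the round is $b+8\tau^2\xi$. Let $\Sigma$ be the sum of the $R$ scores.

*(iv) Good pairs have a large score.* Put $w=\operatorname{tr}\rho(P-Q)$. Replacing the queries one at a time, and using (7) and the Cauchy–Schwarz inequality, we obtain
$$\sum_\pm\|(M(P)-M(Q))v_\pm\|\le4sT\sqrt w\le\tfrac12+8\tau^2w.$$
For a good pair, (8) therefore gives $b+8\tau^2w\ge1$. The average of $\xi$ over $x$ is at least $w$. Hence $\mathbb E[\Sigma\mid P_+,P_-]\ge R$ for almost every good pair. By Jensen's inequality, for every $\theta>0$,
$$\mathbb E e^{\theta\Sigma}\ge e^{\theta R}\Pr[\text{good}].\tag{9}$$

*(v) A large score is unlikely.* Condition on the record at the start of a round. By (ii), $(v_+,v_-)$ is distributed as the first two columns of a Haar unitary $U$ of $\mathcal K$. Exchanging them fixes $Q$ and reverses the sign of $b$, so $b$ has mean zero.

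Changing $U$ to $U'$ changes $Q$ by at most $2\|U-U'\|$. By (7) it changes $M(Q)$ by at most $4sT\|U-U'\|$. Thus $b$ is Lipschitz with constant $2(2+4sT)\le8\tau$, and (F7) gives
$$\mathbb E[e^{\theta b}\mid\text{record}]\le e^{C_2\theta^2\tau^2/m}$$
for an absolute constant $C_2$.

Now condition on the record just before $e'$ is exposed, including the choice of $e'$. By (ii), $\xi$ is distributed as $u^*P'u$, where $u$ is a uniform unit vector in dimension at least $m/2$ and $P'$ is a fixed projector of rank at most $4R$. Inequality (2) with $B=P'/2$ gives
$$\mathbb E[e^{m\xi/4}\mid\text{record}]\le2^{4R}\le e^{3R}.$$

Choose $\theta=c_1m/\tau^2$ with $c_1=\min\{1/32,1/(2C_2)\}$, so that $8\tau^2\theta\le m/4$. Multiplying the conditional bounds over all rounds yields
$$\mathbb Ee^{\theta\Sigma}\le e^{R(\theta/2+3R)}.$$
With $c=c_1/12$ the hypothesis gives $3R\le\theta/4$. Then (9) gives $\Pr[\text{good}]\le e^{-R\theta/4}\le e^{-cRm/\tau^2}$. ∎

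**Theorem 4.2.** Let $\nu(\gamma)\ge4$ and $0\le T\le1/(20\gamma)$. Every scheme for $\mathcal A(\nu)$ with $S$ bits, $T$ queries and accuracy $1/10$ satisfies
$$1+S=\Omega\bigl(\nu(\gamma)D_\nu(T)\bigr),$$
with an absolute implied constant.

*Proof.* Write $D=D_\nu(T)$. The ratio $\nu(s)/(1+sT)^2$ is at least $0.9\,\nu(\gamma)$ at $s=\gamma$, and at most $\nu(\gamma)$ for $s<\gamma$. Hence $\nu(\gamma)\le2D$, and the ratio is at least $D/2$ at some $s\in[\gamma,1/2]$. For this $s$ take
$$m=\nu(s),\qquad R=\bigl\lfloor\min\{\nu(\gamma)/4,\ cD/2\}\bigr\rfloor.$$

If $R=0$, then $D<2/c$, so $\nu(\gamma)D=O(1)$ and there is nothing to prove. Otherwise $R\ge c\,\nu(\gamma)/8$, the matrices (6) belong to $\mathcal A(\nu)$, and Proposition 4.1 applies. Some circuit of the scheme is correct on each of these matrices, so $2^Se^{-cRD/2}\ge1$. ∎

**Remark 4.3.** The proof uses only that $o$ is unitary and $2$-Lipschitz. The bound therefore holds equally for queries to $e^{-iA}$ or to $\mathcal C_1(A)$, and so covers all three access models of [1]. The target enters only through its values at $\pm\gamma$. Hence the bound also holds for block-encoding $\operatorname{sign}(A)$ or $\gamma A^{-1}$, on the members of $\mathcal A(\nu)$ with no eigenvalue in $(-\gamma,\gamma)$.

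## 5 When does precomputation help?

We can now combine the two bounds.

**Theorem 5.1.** Assume $\nu(\gamma)\ge4$ and $\nu(40\gamma)=O(\nu(\gamma))$. For $0\le T\le1/(20\gamma)$, the least memory $S$ of a scheme for $\mathcal A(\nu)$ with $T$ queries and accuracy $1/10$ satisfies
$$1+S=\widetilde\Theta\bigl(\nu(\gamma)D_\nu(T)\bigr).$$

*Proof.* The lower bound is Theorem 4.2. For the upper bound, group the terms of (1) into the ranges $|\lambda|\le\delta$ and $2^{j-1}\delta<|\lambda|\le2^j\delta$, $j\ge1$. Since $\nu(2^j\delta)\le4^{j+1}D_\nu(1/\delta)$, every $A\in\mathcal A(\nu)$ satisfies
$$d_A(\delta)\le16\bigl(1+\log_2(1/\delta)\bigr)D_\nu(1/\delta).\tag{10}$$

Let $\ell_0\ge1$, with $\ell_0=\widetilde O(1)$, be such that the circuit of Theorem 3.4 makes at most $\ell_0/\delta$ queries for all $\delta\in[\gamma,1/2]$. If $T\ge2\ell_0$, take $\delta=\ell_0/T$. Then $r\le\nu(40\gamma)$ and $D_\nu(1/\delta)\le\ell_0^2D_\nu(T)$, which gives the claim.

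If $T<2\ell_0$, use the unitary $I+V\Delta V^*$ from the proof of Theorem 3.4, with the eigenvectors for $[-40\gamma,40\gamma]$ stored in full. This takes no queries and $\widetilde O(\nu(\gamma)N)$ bits. The claim follows because $N\le(1+T)^2D_\nu(T)$. ∎

With no information on the spectrum we have $\nu\equiv N$, and Theorem 4.2 demands $\Omega(N^2)$ bits. In that case the pessimistic conclusion of [1] survives precomputation: going below $1/(20\gamma)$ queries requires about as much memory as the whole matrix. The picture changes when the eigenvalues obey a power law.

**Corollary 5.2.** Fix $\beta>0$, and let $\nu(s)=\min\{N,4+\lfloor N(2s)^\beta\rfloor\}$. Put $r=1+N\gamma^\beta$ and $\beta'=\min\{\beta,2\}$. The least size of a $(1,1/20)$-block-encoding of $\mathcal C_\gamma(A)$, with gates allowed to depend on $A$, has worst-case value
$$\widetilde\Theta\Bigl(\min\bigl\{1/\gamma,\ (rN)^{1/(1+\beta')}\bigr\}\Bigr)$$
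over $A\in\mathcal A(\nu)$.

*Proof.* Both $\nu(\gamma)$ and $\nu(80\gamma)$ are $\Theta(r)$, and
$$D_\nu(T)=\Theta\bigl(1+N(1+T)^{-\beta'}\bigr).$$
Let $T_*=(rN)^{1/(1+\beta')}$. If $T_*\ge1/\gamma$, use (F3). Otherwise Theorem 3.4 with $\delta=\min\{1/2,1/T_*\}$, together with (10), gives size $\widetilde O(T_*+r)$. In this case $r\le1+NT_*^{-\beta'}\le1+T_*$.

Conversely, suppose that size $J\le1/(20\gamma)$ suffices for every $A\in\mathcal A(\nu)$. Each such circuit is described, to an additional error $1/20$, by $\widetilde O(J)$ bits. These descriptions form a scheme with $J$ queries and accuracy $1/10$. Theorem 4.2 then gives $(1+J)^{1+\beta'}=\widetilde\Omega(rN)$. ∎

The exponent changes at $\beta=2$. Below this value the memory is governed by the eigenvalues at distance about $1/T$ from the centre. Above it the distant eigenvalues dominate, and the tradeoff takes the Grover form $ST^2\approx rN$ for $T\le\sqrt N$.

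**Example.** For $\beta=1$, which corresponds to a bounded density of eigenvalues, the optimal size is
$$\widetilde\Theta\bigl(\min\{1/\gamma,\ \sqrt N+N\sqrt\gamma\}\bigr).$$
It is not monotone in the width. It rises to $N^{2/3}$ at $\gamma=N^{-2/3}$ and then falls to $\sqrt N$, because a narrower encoding acts appreciably on fewer eigenvectors. Table 1 compares the three realizations.

| realization | queries | memory | size at $\gamma=1/N$ |
|---|---|---|---|
| generic circuit [1] | $1/\gamma$ | none | $N$ |
| deflation | none | $rN$ | $N$ |
| Theorem 3.4 | $T$ | $r(1+N/T)$ | $\sqrt N$ |

*Table 1. Costs for $\beta=1$ at fixed accuracy, with $r=1+N\gamma$ and $2\le T\le1/\gamma$. Logarithmic factors are omitted.*

The following upper bounds hold at every accuracy.

**Corollary 5.3.** Suppose $n_A(s)=O(1+Ns)$ for all $s>0$, and let $0<\varepsilon<1/2$.

1. For every $\gamma\le1/2$, the matrix $\mathcal C_\gamma(A)$ has a $(1,\varepsilon)$-block-encoding of size $\widetilde O(N^{2/3})$.
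2. Every unit vector in the spectral subspace for $[-N^{-1/2},N^{-1/2}]$ has a $(1,\varepsilon)$-block-encoding, and hence a preparation circuit, of size $\widetilde O(\sqrt N)$.

*Proof.* By (10), $d_A(\delta)=\widetilde O(1+N\delta)$. For the first claim use (F3) if $\gamma\ge N^{-2/3}$, and Theorem 3.4 with $\delta=N^{-2/3}$ otherwise. For the second use Theorem 3.3 with $r=1$ and $\delta=N^{-1/2}$. ∎

The centre may be placed at any eigenvalue. So if a $q$-qubit Hamiltonian has a block encoding with $\mathrm{poly}(q)$ gates, every eigenstate around whose eigenvalue this counting bound holds has a circuit with $2^{q/2}\,\mathrm{poly}(q,\log(1/\varepsilon))$ gates.

## 6 Conclusions and open problems

The cost of a pole close to the spectrum can in part be paid once on a quantum computer. The analogue of the factorization is a table with one column for each eigenvector near the pole. The length of a column is, up to logarithms, the effective dimension at the resolution that the queries provide. Under the hypotheses of Theorem 5.1, no classical memory does better in the worst case by more than logarithmic factors.

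Three questions remain. The first concerns individual spectra. Our upper bound holds for each matrix, whereas the lower bound chooses a spectrum with at most four distinct values inside $\mathcal A(\nu)$. We have not proved a matching bound for an arbitrary prescribed spectrum.

The second is the accuracy. As $\varepsilon$ decreases, Theorem 3.4 stores up to $n_A(\delta)$ columns, and Theorem 4.2 does not show that this growth is necessary.

The third is the precomputation itself. It would be useful to know how many queries are needed to learn the table directly, without ever writing down a vector of length $N$.
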